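\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}[mylemma]{Theorem}
\newtheorem{mycorollary}[mylemma]{Corollary}
\newtheorem{myconjecture}[mylemma]{Conjecture}

\theoremstyle{definition}
\newtheorem{mydefinition}[mylemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\operatorname{CD}}
\newcommand{\V}[1]{\texttt{V#1}}
\newcommand{\step}[1]{\overset{#1}{\longrightarrow}}
\newcommand{\both}[1]{\overset{#1}{\longleftrightarrow}}

\begin{document}

\begin{abstract}
The circuit diameter of a polyhedron relaxes its graph diameter by allowing maximal steps in all potential edge directions. It depends on the realization, and we show that for products and wedges a suitable realization removes all dependence on the number of facets. For any polytopes $P$ and $Q$ of positive dimension, the product $P\times Q$ has a projective image with circuit diameter at most $\min(\dim P,\dim Q)+10$, the wedge of $P$ over any facet has one with circuit diameter at most 5, and the prism over $P$ has one with circuit diameter at most 4. Consequently, for each value of the Hirsch bound, the largest graph diameter of a polytope is attained by a simple polytope with circuit diameter at most 5.

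We also answer three questions of Stephen and Yusun. For $d\geq 3$ the $d$-cube has realizations with every circuit diameter from 3 to $d$. The unbounded Klee-Walkup polyhedron has a realization with circuit diameter at most 3. The bounded Klee-Walkup polytope has one with circuit diameter 5, so it can meet the Hirsch bound.
\end{abstract}

\title[Realizations with Small Circuit Diameter]{Products and Wedges of Polytopes Have Realizations with Small Circuit Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{intro}

Much of what is known about graph diameters of polyhedra rests on two operations used by Klee and Walkup~\cite{kleewalkup}, the product and the wedge. Products add diameters and wedges do not decrease them, so both turn examples of large diameter into further examples. The \emph{circuit diameter}~\cite{circuitarxiv} was introduced as a more tractable lower bound for the graph diameter. It is not a combinatorial invariant. Stephen and Yusun~\cite{stephenyusun} studied how it varies over the realizations of the Klee-Walkup polyhedra, and left this question open for those polyhedra and even for the cube.

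We show that for products and wedges the variation can be enormous. After a projective transformation, a product of two polytopes of positive dimension has circuit diameter at most ten more than the smaller of their dimensions. For a prism the bound is 4, and for a wedge over a facet it is 5. Nothing is assumed about the graph diameters or the numbers of facets of the polytopes we start from. For simple polytopes, a bound linear in the dimension persists on an open set of realizations. We then answer the questions of~\cite{stephenyusun} on the cube and on the two Klee-Walkup polyhedra.

\section{Circuit Walks and Realizations}\label{sec:circ}

\subsection{Background and Definitions}

Let $P=\{x\in\R^d : Ax\geq b\}$ be full-dimensional and pointed, with one inequality for each of its $f$ facets. Redundant inequalities are never used. We write $s_i(x)=a_i^Tx-b_i$ for the \emph{slack} of facet $i$. A \emph{polytope} is a bounded polyhedron, and a \emph{realization} of $P$ is a polyhedron with the same face lattice.

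\begin{mydefinition}\label{circuits}
A vector $g\neq0$ is a \emph{circuit} of $P$ if the rows $a_i$ with $a_i^Tg=0$ have rank $d-1$. For $x,y\in P$, the move from $x$ to $y$ is a \emph{circuit step} if $y-x$ is a circuit and $x+\alpha(y-x)\notin P$ for every $\alpha>1$. A \emph{circuit walk} is a sequence of circuit steps. The \emph{circuit diameter} $\CD(P)$ is the least $k$ such that from every vertex there is a circuit walk of at most $k$ steps to every other vertex.
\end{mydefinition}

The rank condition is equivalent to the usual requirement that $Ag$ have minimal support. Edge directions are circuits, so $\CD(P)$ is at most the graph diameter. We use the following facts throughout.

\begin{enumerate}
\item If $x,y\in P$ and $y-x$ is a circuit, then the move from $x$ to $y$ is a circuit step exactly when some facet contains $y$ but not $x$. We say that this facet \emph{stops} the step.
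\item A circuit walk in a face of $P$ is a circuit walk in $P$.
\item The circuits of a Cartesian product $P\times Q$ are the vectors $(g,0)$ and $(0,g')$, where $g$ and $g'$ are circuits of the factors. Hence $\CD(P\times Q)=\CD(P)+\CD(Q)$.
\end{enumerate}

The \emph{prism} over $P$ is its product with a segment. If $F$ is a facet of $P$ with slack $s$, the \emph{wedge} of $P$ over $F$ is $\{(p,y): p\in P,\ 0\leq y\leq s(p)\}$. Both are simple when $P$ is simple.

\subsection{Realizations and the Hirsch Bound}

The graph diameter can exceed the \emph{Hirsch bound} $f-d$, for unbounded polyhedra~\cite{kleewalkup} and for polytopes~\cite{santos}. Borgwardt, Finhold and Hemmecke proposed that circuit walks do better.

\begin{myconjecture}[\cite{circuitarxiv}]\label{circuithirsch}
Every $d$-dimensional polyhedron $P$ with $f$ facets has $\CD(P)\leq f-d$.
\end{myconjecture}

Natura~\cite{natura} proved the bound $O(m^2\log m)$, where $m=f-d$. Stephen and Yusun~\cite{stephenyusun} proved that every realization of the unbounded Klee-Walkup polyhedron $U_4$ satisfies the conjecture. Black, Borgwardt and Brugger~\cite{bbb} found short circuit walks in the published realizations of the spindles behind the bounded Hirsch counterexamples. Three questions from~\cite{stephenyusun} are listed again as open in~\cite[Section~5]{bsy}.

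\begin{itemize}
\item Does every realization of the $d$-cube have circuit diameter $d$?
\item Does some realization of $U_4$ have circuit diameter less than 4?
\item Is some realization of the bounded Klee-Walkup polytope $Q_4$ \emph{circuit Hirsch-sharp}, that is, of circuit diameter $f-d=5$?
\end{itemize}

It is known that the realization matters already for polygons~\cite{circuitarxiv,hierarchy}, and that taking a wedge can lower the circuit diameter~\cite{bsy}. Constant circuit diameters are known for particular families, such as matching polytopes~\cite{kps}. The construction closest to ours is the rock extension of Kaibel and Kukharenko~\cite{rock}. They extend a suitably non-degenerate polytope to a simple polytope that is nearly a pyramid and has graph diameter at most $2(f-d)$. Our prisms and wedges are also cut from a pyramid, but they keep the graph diameter large and shorten only the circuit walks.

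Section~\ref{se:constructions} treats prisms, wedges and products, and answers the first question in the negative. Sections~\ref{se:polyhedron} and~\ref{se:polytope} answer the other two in the affirmative. Our results concern chosen realizations, and they do not decide Conjecture~\ref{circuithirsch}.

\section{Prisms, Wedges and Products}\label{se:constructions}

\subsection{Prisms and Wedges}

For $p\in P$ write $\hat p=(p,1)$. The idea is to make the lateral edges of a prism converge. Then $\hat u$ and $\hat v$ are different edge directions for any two vertices $u\neq v$ of $P$. A step along $\hat v$ followed by a step along $-\hat u$ moves us in the direction $v-u$, whether or not this is a circuit. For an integer $k\geq1$ put
$$F_k(P)=\{(x,t) : Ax\geq tb,\ 1\leq t\leq 1+1/k\}.$$
This is the image of the prism $P\times[\frac{k}{k+1},1]$ under the projective map $(p,y)\mapsto\hat p/y$.

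\begin{mytheorem}\label{prism}
For every pointed polyhedron $P$ we have $\CD(F_k(P))\leq 2k+2$, and any two vertices in the facet $t=1$ are joined by a circuit walk of at most $2k$ steps. In particular, the prism over $P$ has a projective image with circuit diameter at most $4$.
\end{mytheorem}

\begin{proof}
Let $u$ and $v$ be vertices of $P$, and put $z^j=(1-\frac jk)\hat u+\frac jk\hat v$. Consider the moves
$$z^j\ \longrightarrow\ z^j+\tfrac1k\hat v\ \longrightarrow\ z^j+\tfrac1k\hat v-\tfrac1k\hat u=z^{j+1}\qquad(0\leq j<k).$$
All these points are nonnegative combinations of $\hat u$ and $\hat v$, so they satisfy $Ax\geq tb$. Each move is parallel to a lateral edge. The first is stopped by the facet $t=1+1/k$ and the second by the facet $t=1$. This gives a circuit walk of $2k$ steps from $\hat u$ to $\hat v$. Every other vertex of $F_k(P)$ is adjacent to a vertex with $t=1$.
\end{proof}

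\begin{mytheorem}\label{wedge}
Let $P$ be a polytope of positive dimension and $F$ a facet of $P$. The wedge of $P$ over $F$ has a projective image with circuit diameter at most $5$.
\end{mytheorem}

\begin{proof}
Scale the slack $s$ of $F$ so that $s(u)\geq1$ for every vertex $u\notin F$, and put $\lambda_p=1/(1+s(p))$. The map $(p,y)\mapsto\hat p/(1+y)$ takes the wedge to
$$W=\{\lambda\hat p : p\in P,\ \lambda_p\leq\lambda\leq1\}.$$
A vertex $u\notin F$ gives a lateral edge $[\lambda_u\hat u,\hat u]$ of $W$, with $\lambda_u\leq\frac12$. For distinct vertices $u,v\notin F$ consider
$$\lambda_u\hat u\ \longrightarrow\ \lambda_u\hat u+(1-\lambda_u)\hat v\ \longrightarrow\ (1-\lambda_u)\hat v.$$
Both moves are parallel to lateral edges. The first is stopped by the facet $P\times\{1\}$. The second ends on the lateral edge of $v$, since $1-\lambda_u\geq\lambda_v$. Some facet of $P$ contains $v$ but not $u$. It is different from $F$, so it gives a facet of $W$, which stops the second move.

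We can therefore walk from $\lambda_u\hat u$ to either end of any lateral edge in at most three steps. Each vertex of $F$ has a neighbour outside $F$. So every vertex of $W$ is equal or adjacent to some $\lambda_u\hat u$ with $u\notin F$, and five steps suffice.
\end{proof}

\begin{mycorollary}\label{extremal}
There are simple polytopes that violate the Hirsch bound for graph diameter and have circuit diameter at most $4$. For every $m\geq2$, the largest graph diameter of a polytope with $f-d=m$ is attained by a simple polytope with circuit diameter at most $5$.
\end{mycorollary}

\begin{proof}
Klee and Walkup~\cite{kleewalkup} showed that this largest diameter is attained by a simple $m$-polytope with $2m$ facets, and that wedging over a facet does not decrease the graph diameter. Wedging preserves $f-d$, so Theorem~\ref{wedge} gives the second claim. By~\cite{santos} the largest diameter exceeds $m$ for some $m$. Taking a prism adds one to both $f-d$ and the graph diameter, so Theorem~\ref{prism} gives the first.
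\end{proof}

In the same way, any family of simple polytopes with superpolynomial graph diameter yields such a family with circuit diameter at most 4. Superpolynomial graph diameters were recently announced in~\cite{superpoly}; none of our proofs depends on this.

\subsection{Cubes}

Theorem~\ref{prism} shows that a slight tilt of the facets is enough to bound the circuit diameter of a cube independently of $d$. Indeed, the cube given by $0\leq x_d\leq1$ and $0\leq x_i\leq1+x_d/k$ for $i<d$ is affinely equivalent to $F_k([0,1]^{d-1})$. Iterating the construction gives a sharper result.

\begin{mytheorem}\label{cube}
For all integers $3\leq k\leq d$, the $d$-cube has a realization with circuit diameter exactly $k$.
\end{mytheorem}

\begin{proof}
With the convention $x_0=1$, let
$$K_d=\{x\in\R^d : x_{i-1}\leq x_i\leq 2x_{i-1}\text{ for }i=1,\ldots,d\}.$$
Then $K_1=[1,2]$, and $K_d=F_1(K_{d-1})$ with $x_1$ in the role of $t$. So $K_d$ is a combinatorial cube. We show by induction that $\CD(K_d)\leq3$. If at least one of two given vertices has $x_1=1$, we use at most one lateral edge and the two steps from Theorem~\ref{prism}. Otherwise both lie in the facet $x_1=2$, which is a scaled copy of $K_{d-1}$.

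Now let $u=(1,\ldots,1)$ and $v=(2,4,\ldots,2^d)$. Suppose that a circuit walk from $u$ to $v$ has steps $g$ and $g'$, where we allow $g'=0$, and put $g_0=g'_0=0$. Feasibility of $u+g=v-g'$ gives $g_i\geq g_{i-1}$ and $g'_i\geq2g'_{i-1}$. So both vectors are nonnegative and nondecreasing.

Let $h$ be a circuit with these two properties, and let $h_j$ be its first nonzero entry. The facets with index $i<j$ have normals of rank at most $j-1$. Neither facet with index $j$ is parallel to $h$, and for each $i>j$ at most one is. To reach rank $d-1$ we therefore need $h_i\in\{h_{i-1},2h_{i-1}\}$ for every $i>j$. Thus $h_i>2h_{i-1}$ holds only for $i=j$. But $v-u=g+g'$ satisfies this strict inequality for all $d$ indices, so $d\leq2$.

Hence $\CD(K_d)=3$ for $d\geq3$, and $K_{d-k+3}\times[0,1]^{k-3}$ has circuit diameter $k$.
\end{proof}

No $d$-cube has circuit diameter above $d$. We do not know whether a value below 3 occurs for large $d$.

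\subsection{Products}

In a prism, the segment supplies the room that we need to cross $P$. In a general product, each factor can supply this room for the other, provided that they do so at very different scales.

\begin{mytheorem}\label{product}
Let $P$ and $Q$ be polytopes of positive dimension. Then $P\times Q$ has a projective image with circuit diameter at most $\min(\dim P,\dim Q)+10$.
\end{mytheorem}

\begin{proof}
Assume that $\dim Q\leq\dim P$, and translate both polytopes so that each has a vertex at the origin. Choose linear functions $c$ and $c'$ that are positive on $P\setminus\{0\}$ and $Q\setminus\{0\}$, respectively. Fix a neighbour $p_1$ of $0$ in $P$ and scale $c$ so that $c(p_1)=1$. For small $\eta>0$ let
$$R=\{(x,y,t) : t\geq0,\ x\in tP,\ y\in tQ,\ \eta^3t+\eta\,c(x)+c'(y)=1\},$$
regarded as a polytope in its affine hull. It is the image of $P\times Q$ under
$$(p,q)\mapsto\frac{(p,q,1)}{\eta^3+\eta\,c(p)+c'(q)},$$
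and we name its faces after those of $P\times Q$. All constants below, including those in $O(\cdot)$, are independent of $\eta$.

Let $T$ be the pointed cone generated by $Q$. Write the facets of $Q$ that miss the origin as $\ell(y)\leq1$, with $\ell$ in a finite set $L$ of linear functions. Then $y\in tQ$ means that $y\in T$ and $\ell(y)\leq t$ for all $\ell\in L$. Every vertex $q\neq0$ of $Q$ has $\max_{\ell\in L}\ell(q)=1$.

Let $p$ and $q$ be vertices of $P$ and $Q$, and let $r$ span an extreme ray of $T$, with $c'(r)=1$. Define
\begin{align*}
A_p&=(p,\,-\sigma_pr,\,1), & \sigma_p&=\eta^3+\eta\,c(p),\\
B_q&=(-\tau_qp_1,\,q,\,1), & \tau_q&=(\eta^3+c'(q))/\eta.
\end{align*}
Both vectors are parallel to the affine hull of $R$. The vector $A_p$ is the direction of the edge $\{p\}\times e$, where $e$ is the edge of $Q$ at $0$ along $r$. The vector $B_q$ is the direction of the edge $[0,p_1]\times\{q\}$. So both are circuits.

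For a vertex $q\neq0$ put $\alpha_q=1/c'(q)$. We say that a point of $R$ has \emph{type} $(p,q)$ if it has the form $(tp,y,t)$ with $y=\alpha_qq+O(\eta)$. For such a point,
\begin{equation}\label{mass}
t\sigma_p=1-c'(y)=O(\eta).
\end{equation}
We call the point \emph{close} if in addition $t=\alpha_q+O(\eta)$. The vertex $(p,q)$ itself is close. Our walks combine a bounded number of the following three moves, in which $p'$ is any vertex of $P$ and $q'$ is any nonzero vertex of $Q$.

\smallskip
\emph{Move 1: from a point of type $(p,q)$ to a close point of type $(p',q)$, in at most three steps.}

Start at $(tp,y,t)$. Choose $r$ in the smallest face of $T$ containing $q$, and let $\gamma$ be the largest number with $y-\gamma r\in T$. A facet of $T$ that misses $r$ also misses $q$, so $\gamma$ lies between two positive constants. Put $\lambda=\gamma/\sigma_{p'}$, which tends to infinity as $\eta\to0$. If $p\neq p'$, we add $\lambda A_{p'}$ and then subtract $tA_p$:
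\begin{align*}
(tp,\,y,\,t)&\longrightarrow(tp+\lambda p',\ y-\gamma r,\ t+\lambda)\\
&\longrightarrow(\lambda p',\ y-\gamma r+t\sigma_pr,\ \lambda).
\end{align*}
The middle components are bounded and lie in $T$, and $\lambda$ is large, so both new points are in $R$. The first step is stopped by a facet of $Q$ through $0$, by the choice of $\gamma$. The second is stopped by a facet of $P$ that contains $p'$ but not $p$. If $p=p'$, we omit these two steps.

Let $\tilde y=y+t\sigma_pr$. Then $\tilde y\in T$, and $\tilde y=\alpha_qq+O(\eta)$ by~\eqref{mass}. In either case we are now on the line
$$z(\theta)=(\theta p',\ \tilde y-\theta\sigma_{p'}r,\ \theta),$$
which has direction $A_{p'}$. As $\theta$ decreases towards $0$ the middle component stays in $T$. So $z(\theta)$ stays in $R$ exactly until $\theta$ equals
$$\theta^*=\max_{\ell\in L}\frac{\ell(\tilde y)}{1+\sigma_{p'}\ell(r)}=\alpha_q+O(\eta).$$
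At most one step takes us to $z(\theta^*)$, which is a close point of type $(p',q)$.

\smallskip
\emph{Move 2: from a close point of type $(p_1,q)$ to a point of type $(0,q')$, in three steps.}

Start at $(tp_1,y,t)$, and let $\mu$ be the largest number with $y-\mu q\in T$. Only the facets of $T$ that miss $q$ restrict $\mu$, so $\mu=\alpha_q+O(\eta)$ and $y-\mu q=O(\eta)$. Put $\mu'=\mu\tau_q/\tau_{q'}=\alpha_{q'}+O(\eta)$ and $t_1=t+t\eta^{-2}$. Since $\tau_0=\eta^2$, adding $t\eta^{-2}B_0$, subtracting $\mu B_q$ and adding $\mu'B_{q'}$ gives
\begin{align*}
(tp_1,\,y,\,t)&\longrightarrow(0,\ y,\ t_1)\\
&\longrightarrow(\mu\tau_qp_1,\ y-\mu q,\ t_1-\mu)\\
&\longrightarrow(0,\ y-\mu q+\mu'q',\ t_1-\mu+\mu').
\end{align*}
The three new points are in $R$, because their last components have order $\eta^{-2}$, their middle components are bounded and lie in $T$, and $0<\mu\tau_q=O(\eta^{-1})$. The first and third steps are stopped by a facet of $P$ that contains $0$ but not $p_1$. The second is stopped by a facet of $Q$ through $0$, by the choice of $\mu$. The last point has type $(0,q')$.

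\smallskip
\emph{Move 3: from a close point of type $(p,q)$ to the vertex $(p,q)$, in at most $\dim Q$ steps.}

The affine hull of the face $\{p\}\times Q$ is parametrized affinely by $w=y-tq$, with $t=(1-c'(w))/(\sigma_p+c'(q))$. Let $T'$ be the pointed cone generated by $Q-q$. The vertex $(p,q)$ is $w=0$, and its edges in this face run along the extreme rays of $T'$. A close point has $w\in T'$ and $w=O(\eta)$. Conversely, every such $w$ gives a point of $R$, since $y/t=q+w/t$ is then near $q$.

While $w\neq0$, choose an extreme ray of the smallest face of $T'$ containing $w$, and subtract from $w$ the longest vector on this ray that keeps it in $T'$. This lowers the dimension of the smallest face. As $T'$ is pointed, all the points obtained are $O(\eta)$. So each subtraction is a circuit step of $R$, and we reach $w=0$ after at most $\dim Q$ of them.

\smallskip
It remains to walk from a vertex $(u,u')$ to a vertex $(v,v')$. If $u'$ and $v'$ are nonzero, Moves 1, 2 and 1 lead through the types $(p_1,u')$, $(0,v')$ and $(v,v')$, and Move 3 finishes the walk. This takes at most $\dim Q+9$ steps. If exactly one of $u'$ and $v'$ is zero, we replace it by a neighbour, at the cost of one edge step. If both are zero, we replace them by the same neighbour and use only Moves 1 and 3, for a total of at most $\dim Q+5$ steps. There are finitely many pairs of vertices, so one small $\eta$ works for all of them.
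\end{proof}

For example, polygons can have circuit diameter linear in their number of edges~\cite{hierarchy}, and so can the Cartesian product of two polygons. Every such product has a projective image with circuit diameter at most 12.

\subsection{Perturbed Realizations}

The walks above reach many facets in a single step. A generic translation of the facets prevents this. Such translations were used in~\cite{bsy}, and we need the following version of their idea.

\begin{mylemma}\label{generic}
Let $u$ and $v$ be vertices of a simple $d$-polytope $\{x : Ax\geq b^0\}$ that share no facet. For all $b$ near $b^0$ and outside a finite union of hyperplanes, the following holds in $\{x : Ax\geq b\}$. Every circuit walk $u=y^0,\ldots,y^k=v$ with $k\leq d$ has $k=d$, and the facets through $v$ can be ordered as $j_1,\ldots,j_d$ so that each $y^i$ lies on $j_1,\ldots,j_i$.
\end{mylemma}

\begin{proof}
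The vertices $u(b)$ and $v(b)$ are linear functions of $b$. Fix $k\leq d$, circuits $g^1,\ldots,g^k$, and facets $j_1,\ldots,j_k$ with $a_{j_i}^Tg^i\neq0$. Up to scaling there are finitely many choices. Put $y^0(b)=u(b)$, and let $y^i(b)$ be the point where the line $y^{i-1}(b)+\R g^i$ meets the hyperplane of $j_i$. These points are linear in $b$. We discard the solutions of $y^k(b)=v(b)$ whenever this equation is not an identity.

For the remaining $b$, a walk from $u$ to $v$ together with its stopping facets gives an identity. Now $v(b)$ depends on $b_j$ for each of the $d$ facets $j$ through $v$, and $u(b)$ depends on none of these. So $k=d$, and these facets are $j_1,\ldots,j_d$. Suppose that $y^i(b)$ lies on the hyperplanes $j_1,\ldots,j_i$ for all $b$, as is true for $i=d$. Changing $b_{j_i}$ fixes $y^{i-1}(b)$ and moves $y^i(b)$ along $g^i$. Hence $g^i$ is parallel to $j_1,\ldots,j_{i-1}$, and $y^{i-1}(b)$ lies on these hyperplanes for all $b$. The claim follows by downward induction.
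\end{proof}

When two such vertices exist, no bound below the dimension can hold on an open set of realizations. A bound linear in the dimension does survive.

\begin{mytheorem}\label{stable}
Let $R$ be a realization constructed in Theorem~\ref{prism}, \ref{wedge} or~\ref{product} from simple polytopes. Let $n$ be its dimension and $M$ the bound on $\CD(R)$ given there. Then every polytope obtained by a sufficiently small perturbation of the facet inequalities of $R$ has circuit diameter at most $M+n$.
\end{mytheorem}

\begin{proof}
Each step that we constructed is parallel to an edge $e$ of $R$, and every facet that contains the whole step also contains $e$. This is clear for steps within an edge. The directions $\hat v$ and $A_p$ are parallel only to the facets containing their edges. The same is true of $B_q$ and the facets of $Q$, while in a step along $B_q$ the point $x/t$ traverses a segment of the edge $[0,p_1]$. In Move 3, the only facets met pass through the vertex $(p,q)$, which is an end of $e$.

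Since $R$ is simple, a small perturbation keeps its combinatorial type. Follow the corresponding edge directions in the perturbed polytope, taking maximal steps. A facet containing $e$ cannot stop a step along $e$. In $R$, any other facet has a slack that either changes at a nonzero rate or stays positive during the step. So the length of each step varies continuously with the coefficients and with its starting point. The perturbed walk therefore ends as near to the target vertex as we wish. From there, set the $n$ slacks of the facets through the target to zero, one at a time, keeping the other $n-1$ fixed. These are at most $n$ circuit steps, all in a small neighbourhood of the target.
\end{proof}

\section{The Klee-Walkup Polyhedron}\label{se:polyhedron}

The simple unbounded polyhedron $U_4$ has dimension 4, eight facets and graph diameter 5. We number the facets as in~\cite{stephenyusun} and name each vertex by the facets through it. The 15 vertices are listed in Table~\ref{tab:u4}, and two of them are adjacent when they share three facets. Every realization has circuit diameter at most 4~\cite{stephenyusun}. We show that this value is not always attained.

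\begin{mytheorem}\label{U4thm}
The polyhedron $U_4$ has a rational realization with circuit diameter at most $3$.
\end{mytheorem}

\begin{proof}
Use the slacks $(s_1,s_2,s_5,s_6)$ as coordinates, and put
\begin{align*}
s_3&=21s_1+40s_2+8s_5-4, & s_7&=s_2+5s_5+6s_6-1,\\
s_4&=15s_1+6s_2+s_6-1, & s_8&=s_1+8s_5+4s_6-1.
\end{align*}
Section~\ref{app:comp} shows that the inequalities $s_i\geq0$ realize $U_4$. Only seven pairs of vertices have graph distance more than 3. They are \V{5678} with each of \V{1234}, \V{1345} and \V{2346}; \V{1234} with each of \V{2578} and \V{1678}; \V{1458} with \V{2367}; and \V{2358} with \V{1467}.

In the walks below an unlabelled arrow is an edge step. A label lists three linearly independent facets whose slacks do not change. Four of the pairs are covered by walks that are valid in both directions:
\begin{gather*}
\V{5678}\both{258}(0,1,0,\tfrac14)\both{157}\V{1345}\longleftrightarrow\V{1234},\\
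\V{1458}\longleftrightarrow\V{1345}\both{348}\V{3467}\longleftrightarrow\V{2367},\\
\V{2358}\longleftrightarrow\V{2578}\both{378}\V{1478}\longleftrightarrow\V{1467}.
\end{gather*}
The middle steps have $s_7=\frac32$, $s_8=\frac35$ and $s_3=3$, respectively. For the other three pairs we use
\begin{gather*}
\V{5678}\step{167}(1,0,\tfrac15,0)\step{267}\V{2367}\longrightarrow\V{2346},\\
\V{2346}\longrightarrow\V{2367}\step{167}(\tfrac4{35},\tfrac{25}{56},\tfrac{31}{280},0)\step{678}\V{5678},\\
\V{1234}\step{236}(\tfrac4{21},0,0,1)\step{235}\V{2358}\longrightarrow\V{2578},\\
\V{2578}\longrightarrow\V{2358}\step{236}(\tfrac{67}{1260},0,\tfrac{173}{480},\tfrac{17}{84})\step{234}\V{1234},\\
\V{1234}\step{145}(0,\tfrac16,\tfrac12,0)\step{146}\V{1467}\longrightarrow\V{1678},\\
\V{1678}\longrightarrow\V{1467}\step{145}(0,\tfrac1{15},\tfrac16,\tfrac35)\step{134}\V{1234}.
\end{gather*}
Substitution shows that every point is feasible and that every move ends on a facet that does not contain its start. So these are circuit walks.
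\end{proof}

\section{The Klee-Walkup Polytope}\label{se:polytope}

Cutting all twelve unbounded edges of $U_4$ with a ninth facet gives the simple polytope $Q_4$, with 27 vertices and graph diameter $5=9-4$. Stephen and Yusun~\cite{stephenyusun} found realizations with circuit diameters 3 and 4, and they speculated that 5 does not occur. We show that it does.

We place \V{5678} so far away that a first step from it must follow an edge. We also make the edges at \V{1234} so short that no third step can reach them. Short edges at the target serve the same purpose in the polygons of~\cite{bns}.

\begin{mytheorem}\label{Q4thm}
The polytope $Q_4$ has a rational realization with circuit diameter $5$.
\end{mytheorem}

\begin{proof}
In the coordinates $(s_1,s_2,s_5,s_6)$, let $Q(\delta)$ be given by $s_1,\ldots,s_9\geq0$, where
\begin{align*}
s_3&=s_1+5s_2-s_5-4s_6+3,\\
s_4&=5s_1+s_2-4s_5-s_6+3,\\
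s_7&=615-s_1+s_2-10s_5-\delta^2(s_1+s_2),\\
s_8&=615+s_1-s_2-10s_6-\delta^2(s_1+s_2),\\
s_9&=s_5+s_6-1+\delta(s_1+s_2).
\end{align*}
This system is symmetric under the permutation $(1\,2)(3\,4)(5\,6)(7\,8)$. Section~\ref{app:comp} shows that it realizes $Q_4$ for small $\delta>0$. It also shows that as $\delta\to0$, all vertices except \V{5678}, \V{5679} and \V{5689} converge to the points of Table~\ref{tab:q4} and their mirror images.

For each small rational $\delta>0$, change the nine right-hand sides by rational amounts smaller than $\delta$, keeping the combinatorial type, so that Lemma~\ref{generic} applies to walks from \V{5678} to \V{1234}. We claim that for small $\delta$ every such walk has at least five steps. Otherwise there is a sequence $\delta\to0$ with walks $y^0,\ldots,y^4$ as in the lemma. We examine their first three steps, writing $\Delta s_i$ for the change of $s_i$ in the step under discussion.

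\smallskip
\emph{The first step.} The changes $\Delta s_5,\ldots,\Delta s_8$ are nonnegative, with sum $\sigma>0$. Adding and subtracting the formulas for $s_7$ and $s_8$ gives
$$\Delta s_1+\Delta s_2\leq-\frac{\sigma}{2\delta^2},\qquad|\Delta s_1-\Delta s_2|\leq5\sigma.$$
So for small $\delta$ the slacks $s_1,s_2,s_3,s_4,s_9$ all decrease strictly. The step is therefore parallel to three of the facets $5,6,7,8$, and it follows an edge. Since $y^1$ lies on one of the facets $1,2,3,4$, it is \V{2578} or \V{1678}.

By symmetry and by passing to a subsequence, we may assume that $y^1=\V{2578}$. We may also fix $j\in\{1,3,4\}$ such that $y^2$ lies on facets $2$ and $j$, and $y^3$ lies on an edge of this 2-face at \V{1234}. Facet 2 stays bounded, so we may assume that $y^1,y^2,y^3$ converge, and that the facets parallel to each step are the same along the sequence. From now on $y^1,y^2,y^3$ denote the limits in $Q(0)$. Thus $y^1=(615,0,0,123)$, and the second and third steps each leave at least three slacks unchanged.

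\smallskip
\emph{The second step.} We have $y^2\neq y^1$, $\Delta s_2=0$ and $\Delta s_5,\Delta s_7,\Delta s_8\geq0$. Together with $s_6\geq0$ this gives
$$y^2-y^1=\mu\,(-p,\,0,\,q,\,-1),\qquad 0\leq10q\leq p\leq10,\quad 0<\mu\leq123.$$
Then $\Delta s_3=\mu(4-p-q)$ and $\Delta s_4=\mu(1-5p-4q)$. We claim that $p+q>4$. If $j=3$, this holds because $s_3$ decreases. If $j=1$ or $j=4$, then $s_1(y^2)\leq9$, since the face on facets 2 and 4 has vertices \V{1234}, \V{2346}, \V{2469} and \V{1249}. In that case $p\geq606/123>4$.

It follows that $p>3$ and that $s_1,s_3,s_4,s_6$ all decrease. So two of $s_5,s_7,s_8,s_9$ are unchanged. That is, two of the equations $q=0$, $p=10q$, $p=10$, $q=1$ hold. Hence $(p,q)$ is $(10,0)$ or $(10,1)$, and the step follows an edge. As it ends on facet $j$, we get $j=3$, and $y^2$ is \V{2358} or \V{2378}.

\smallskip
\emph{The third step.} On the face $s_2=s_3=0$ use the coordinates $(s_5,s_6)$. The remaining slacks are
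\begin{gather*}
s_1=s_5+4s_6-3,\qquad s_4=s_5+19s_6-12,\qquad s_9=s_5+s_6-1,\\
s_7=618-11s_5-4s_6,\qquad s_8=612+s_5-6s_6.
\end{gather*}
A move in this face that leaves a third slack unchanged must therefore have $\Delta s_5=0$ or $|\Delta s_6|\leq\frac{11}4|\Delta s_5|$. The point $y^2$ is $(0,102)$ or $(18,105)$. The two edges at \V{1234} join $(\frac35,\frac35)$ to $(\frac13,\frac23)$ and to $(12,0)$, so $y^3\in[\frac13,12]\times[0,1]$. Thus $0<|\Delta s_5|\leq18$ and $|\Delta s_6|\geq101$, a contradiction.

\smallskip
So the circuit diameter is at least 5. It cannot exceed the graph diameter, which is 5.
\end{proof}

The $k$-th Cartesian power of this realization has dimension $4k$, $9k$ facets and circuit diameter $5k$, so it is circuit Hirsch-sharp. For $k\geq2$, Theorem~\ref{product} gives a projective image of the same polytope with circuit diameter at most 14.

\section{Computational Details}\label{app:comp}

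It remains to confirm the combinatorial types used in the last two sections. For each label in the tables, setting its four slacks to zero has the unique solution shown, and substitution shows that all other slacks are positive there. Each point is thus a simple vertex, and its edges correspond to the three-element subsets of its label. The skeleton of a pointed polyhedron is connected. So a list of simple vertices is complete once each of their edges is known to be unbounded or to lead to another listed vertex. The labels then determine the face lattice.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll@{\qquad}ll}
\V{1234} & $(0,0,\frac12,1)$ & \V{5678} & $(1,1,0,0)$\\
\V{1345} & $(0,\frac1{10},0,\frac25)$ & \V{2346} & $(\frac1{15},0,\frac{13}{40},0)$\\
\V{2578} & $(\frac13,0,0,\frac16)$ & \V{1678} & $(0,\frac38,\frac18,0)$\\
\V{1458} & $(0,\frac18,0,\frac14)$ & \V{2367} & $(\frac4{35},0,\frac15,0)$\\
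\V{2358} & $(\frac4{21},0,0,\frac{17}{84})$ & \V{1467} & $(0,\frac16,\frac16,0)$\\
\V{3458} & $(\frac3{232},\frac{173}{1856},0,\frac{229}{928})$ & \V{3467} & $(\frac4{75},\frac1{30},\frac{29}{150},0)$\\
\V{1478} & $(0,\frac5{32},\frac3{32},\frac1{16})$ & \V{2378} & $(\frac8{45},0,\frac1{30},\frac5{36})$\\
\V{3478} & $(\frac1{30},\frac{13}{192},\frac{71}{960},\frac3{32})$ & &
\end{tabular}
\medskip
\caption{The vertices $(s_1,s_2,s_5,s_6)$ in Theorem~\ref{U4thm}.}\label{tab:u4}
\end{table}

The labels in Table~\ref{tab:u4} are those of $U_4$. The triples that occur in only one label are
$$123,\,135,\,235;\qquad124,\,146,\,246;\qquad158,\,168,\,568;\qquad257,\,267,\,567.$$
These four groups are unbounded edges, along which only $s_6$, $s_5$, $s_2$ and $s_1$, respectively, increases among the coordinates. So the system in Theorem~\ref{U4thm} realizes $U_4$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
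\begin{tabular}{ll@{\qquad}ll}
\V{1234} & $(0,0,\frac35,\frac35)$ & \V{2578} & $(615,0,0,123)$\\
\V{3478} & $(\frac{203}4,\frac{203}4,\frac{123}2,\frac{123}2)$ & \V{1239} & $(0,0,\frac13,\frac23)$\\
\V{2346} & $(9,0,12,0)$ & \V{2359} & $(1,0,0,1)$\\
\V{2367} & $(\frac{585}{11},0,\frac{618}{11},0)$ & \V{2469} & $(\frac15,0,1,0)$\\
\V{3458} & $(\frac{81}{43},\frac{1926}{43},0,\frac{2460}{43})$ & \V{2579} & $(615,0,0,1)$\\
\V{2358} & $(405,0,0,102)$ & \V{2679} & $(605,0,1,0)$\\
\V{2378} & $(435,0,18,105)$ & &
\end{tabular}
\medskip
\caption{Vertices $(s_1,s_2,s_5,s_6)$ of $Q(0)$, up to symmetry.}\label{tab:q4}
\end{table}

The labels of $Q_4$ are those of $U_4$ together with the twelve triples above, each extended by 9. Table~\ref{tab:q4} and its mirror image give 24 of these as simple vertices of $Q(0)$, and they persist in $Q(\delta)$ for small $\delta$. The other three have $s_5=s_6=0$. The vertex \V{5678} has $s_1=s_2=615/(2\delta^2)$. The vertex \V{5679} has $s_1+s_2=1/\delta$ and $s_1-s_2=615-\delta$, and \V{5689} is its mirror image. For small $\delta>0$ the other five slacks are positive at each of these points. Every triple in these 27 labels occurs twice, so $Q(\delta)$ is bounded and realizes $Q_4$.

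\begin{thebibliography}{BDF16}

\bibitem[BBB23]{bbb}
A.~E. Black, S.~Borgwardt, and M.~Brugger.
On the circuit diameter conjecture for counterexamples to the Hirsch conjecture.
arXiv:2302.03977, 2023.

\bibitem[BDF16]{hierarchy}
S.~Borgwardt, J.~A. De~Loera, and E.~Finhold.
Edges versus circuits: a hierarchy of diameters in polyhedra.
\emph{Adv. Geom.}, 16:511--530, 2016.

\bibitem[BFH15]{circuitarxiv}
S.~Borgwardt, E.~Finhold, and R.~Hemmecke.
On the circuit diameter of dual transportation polyhedra.
\emph{SIAM J. Discrete Math.}, 29:113--121, 2015.

\bibitem[BNS25]{bns}
A.~E. Black, C.~N\"obel, and R.~Steiner.
Short circuit walks in fixed dimension.
arXiv:2510.01916, 2025.

\bibitem[BSY18]{bsy}
S.~Borgwardt, T.~Stephen, and T.~Yusun.
On the circuit diameter conjecture.
\emph{Discrete Comput. Geom.}, 60:558--587, 2018.

\bibitem[KK23]{rock}
V.~Kaibel and K.~Kukharenko.
Rock extensions with linear diameters.
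arXiv:2307.05246, 2023.

\bibitem[KPS19]{kps}
S.~Kafer, K.~Pashkovich, and L.~Sanit\`a.
On the circuit diameter of some combinatorial polytopes.
\emph{SIAM J. Discrete Math.}, 33:1--25, 2019.

\bibitem[KW67]{kleewalkup}
V.~Klee and D.~W. Walkup.
The $d$-step conjecture for polyhedra of dimension $d<6$.
\emph{Acta Math.}, 117:53--78, 1967.

\bibitem[Nat26]{natura}
B.~Natura.
Circuit diameter of polyhedra is strongly polynomial.
arXiv:2602.06958, 2026.

\bibitem[Ope26]{superpoly}
OpenAI.
Superpolynomial graph diameter of simple polytopes.
OpenAI Math Release preprint, November 2026.

\bibitem[San12]{santos}
F.~Santos.
A counterexample to the Hirsch conjecture.
\emph{Ann. of Math.}, 176:383--412, 2012.

\bibitem[SY15]{stephenyusun}
T.~Stephen and T.~Yusun.
Circuit diameter and Klee-Walkup constructions.
arXiv:1503.05252, 2015.

\end{thebibliography}

\end{document}
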